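# The Complexity of Pure Counterexamples for Loop-Free Higher-Order Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when, and at what cost, one can decide whether some pure higher-order input drives a program to a given error. Our programs are call-by-value, loop-free and in normal form, and their interfaces are uncurried. They may also abort for other reasons, such as a broken precondition. The answer depends on the order of the inputs and on whether inputs are called inside callbacks.

Over the natural numbers, suppose the inputs have order at most three and the nesting of calls to them is acyclic. We show that the problem then reduces to a single quantifier-free formula. With one re-entrant input of order two it is undecidable, even when equality is the only primitive.

Over machine words, the problem is NP-complete, NEXPTIME-complete and 2-EXPSPACE-complete at orders one, two and three. Order four is undecidable by a theorem of Loader. The same methods show that observational equivalence of β-normal terms of finitary PCF is EXPSPACE-complete at order three, its last decidable order.

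## 1. Introduction

For a first-order program without loops, symbolic execution is a decision procedure. There are finitely many paths, and a solver decides which of them are feasible. When the inputs are functions that receive callbacks, the paths also depend on code that the analysis has to invent.

Nguyễn and Van Horn [11] proposed to invent this code from a small stock of shapes, leaving only first-order constraints for the solver. You, Findler and Dimoulas [20] gave a concolic tester that eventually finds a counterexample whenever one exists. Such a guarantee does not say when the search may stop or how much work it needs.

For finite data, two classical results bound what is possible. Sieber [15] decides PCF definability at low orders, and Loader [7] proves it undecidable one order higher. These results do not give the complexity of the decidable cases. They also do not say whether those cases stay decidable over unbounded data.

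This paper answers both questions for loop-free programs in normal form with uncurried interfaces. The inputs range over pure, deterministic PCF values. As in [11], we ask for a *specified* error, so a run that aborts in any other way is not a counterexample. Our lower bounds above NP use such aborts.

Call a program *flat* if its callbacks call no unknown function. Call it *acyclic* if there is no cycle in the relation "G is called inside a callback passed to F". The results are as follows, and every complexity class denotes completeness.

| Order of inputs | ℕ, acyclic | ℕ, general | Words, flat | Words, general |
|---|---|---|---|---|
| 1 | one solver query | one solver query | NP | NP |
| 2 | one solver query | undecidable | NP | NEXPTIME |
| 3 | one solver query | undecidable | PSPACE | 2-EXPSPACE |
| 4 | undecidable | undecidable | undecidable | undecidable |

The first row is standard, and the last follows from Loader's theorem.

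**Contributions.**

1. We characterize, by a recursion on subsets, the finite input–output tables that a pure input of order at most three can realize.
2. For acyclic programs at these orders, we derive a terminating and complete counterexample generator, relative to a first-order solver.
3. We show that a loop-free program can force a re-entrant input to act as a quantifier. Over ℕ this gives undecidability at order two.
4. We show that third-order counterexamples encode intuitionistic proofs. This gives the exact complexities over words.
5. For β-normal terms of call-by-name finitary PCF, we prove that third-order equivalence is EXPSPACE-complete. We also prove that solving second-order interpolation equations is PSPACE-complete.

**Outline.** Section 2 presents the ideas on three examples. Section 3 sets up the model and states the main theorems. Section 4 treats equivalence, call-by-name and order four. Section 5 discusses related work, and Section 6 concludes. The proofs are in the appendix.

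## 2. Worked examples

We write ⊤ for the error we seek and ⊥ for every other way of not returning. The form `assume b` yields ⊥ unless `b` holds. Comparisons return 0 or 1.

**One call is not enough.** Let `F` be unknown, of type (nat → nat) → nat.

```
let a = F (fun x → 0) in
let b = F (fun x → x = 0) in
let c = F (fun x → x = 1) in
assume (a, b, c are distinct); ⊤
```

The input `fun f → f 0 + 2 * f 1` is a counterexample.

At this type, the rules *AppOpq2* and *AppHavoc* of [11] refine `F` either to a constant or to `fun f → g (f n)`, with `g` and `n` fixed. Two of the three callbacks agree at `n`, so neither shape reaches ⊤. The completeness theorem of [11] therefore fails for the rules as printed there. The canonical functions of [20] permit repeated calls and handle this example. Our question is how many calls may be needed.

**Purity forces exploration.** Let Y be the set of points at which `F` calls the zero function. If

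```
F (fun x → assume φ(x); 0)
```

returns, then `F` has seen only zeros. Being pure, it has visited all of Y, so φ holds throughout Y. Similarly, suppose `F (fun y → ψ(y))` returns a different value from `F (fun y → 0)`. Then ψ holds somewhere in Y. By nesting such calls, a program can demand that Y be a finite model of any first-order sentence.

**A counterexample can be a proof.** Suppose an unknown `H` must return on four callbacks f_o, f_a, f_b, f_c and must tell f_c from f_o. Each callback takes a number and a thunk.

- On the number 1, every callback except f_a runs the thunk. Here f_b insists on the answer 1 and f_o on 0. Then f_c returns 1 and the others return 0.
- On the number 2, every callback runs the thunk. Here f_a insists on 1 and f_o on 0. Then f_b returns 1 and the others return 0.

A solution is `fun f → f(1, fun () → f(2, fun () → 0))`. Its inner call would abort on f_a, but f_a never runs it. The solution is the proof of c from the axioms (a → b) → c and a → b. Adding the hypothesis a corresponds to moving to code that f_a does not run.

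## 3. Formal model

### 3.1 Syntax

Let D be the set of base values. We consider two settings.

- *Unbounded data.* Here D = ℕ, with any total primitives that include the equality test.
- *Words.* Here D = {0, …, 2^w − 1}. The width w is part of the instance and is written in unary. Primitives are Boolean circuits supplied with the program.

Types, expressions and arguments are

$$
\begin{aligned}
T &::= \mathsf{nat} \mid (T_1,\dots,T_k)\to\mathsf{nat} \qquad (k\ge 0),\\
E &::= t \mid \bot \mid \top \mid \mathsf{if}\ t\ E\ E \mid \mathsf{let}\ x=E\ \mathsf{in}\ E \mid h(A_1,\dots,A_k),\\
A &::= t \mid \lambda(x_1,\dots,x_k).E .
\end{aligned}
$$

Here h is a variable, and t is built from base variables, numerals and primitives. The order of nat is 0. The order of a function type is one more than the largest order of its arguments. The type () → nat of *thunks* has order 1. We use sequencing, `assume` and nested expressions as abbreviations.

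A *program* is a well-typed expression, and its free variables are its *unknowns*. Its *order* is the largest order of an unknown. A *callback* is an abstraction passed to an unknown.

In a program of order at most three, every bound variable has order at most one, and every abstraction is a callback. Such a program is a *thunk program* if its bound function variables are all thunks.

The *nesting graph* has an edge F → G when the unknown function G occurs inside a callback passed to the unknown F. A program is *flat* if this graph has no edges. It is *acyclic* if the graph has no cycles, including self-loops.

### 3.2 Semantics

Let O = D ∪ {⊥, ⊤} be the set of *outcomes*, and call ⊥ and ⊤ *failures*. We interpret nat by D and a function type by the functions from its arguments to O. Evaluation is call-by-value. A failure ends the computation and cannot be caught.

A *client* is a closed value of call-by-value PCF that does not contain ⊤. It may use recursion and arbitrary types internally, and divergence counts as ⊥. A *counterexample* assigns clients to the unknowns so that the program has outcome ⊤.

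We use two standard facts about the simply typed call-by-value λ-calculus.

**Normal clients.** A terminating run unfolds recursion finitely often, so deeper unfoldings can be replaced by ⊥. The resulting term can be normalized in the computational λ-calculus [9] and η-expanded. We may therefore take clients to be numerals or ⊤-free abstractions of the grammar above, and we do so from now on.

A *table client* uses no primitive except comparison with a numeral. Numerals count as size one. Up to the choice of numerals, there are finitely many table clients of each type and size.

**Sequentiality.** Consider a function of order at most two. Gather its base arguments into a tuple ā. Gather its function arguments into one map p : P → O, where a *point* x ∈ P consists of an argument position and an input tuple.

The function is *sequential* if, for each ā, a well-founded decision tree computes it. An inner node *asks* a point x. If p(x) is a failure, the computation stops with that failure; otherwise it branches on p(x). Leaves carry outcomes.

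In a program of order at most three, every callback is sequential once clients are supplied for the unknowns. Its other free variables may have arbitrary semantic values. To obtain its tree, run it with p as an oracle. A bound on the depth is computable from the program and the clients without regard to their numerals: explore both branches of every conditional. This terminates by normalization.

### 3.3 Constructing counterexamples

Fix a function type of order at most three. A *row* r = (r₁, …, r_k) is a tuple of semantic arguments for that type. It is sequential if its function components are. Rows are counted with multiplicity, so two calls always give two rows.

A *vector* on a finite set S of rows is a map u : S → O. It is *definable* if some client has outcome u(r) on each r ∈ S. It is *uniform* if it is constant with a value in D.

A vector t on S is a *test* in either of two cases.

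- For some base position j, we have t(r) = r_j for all r ∈ S.
- There are a function position j, a tuple ā, and vectors u_x on subsets S_x ⊆ S, with the following properties. Only finitely many S_x are nonempty. For every r ∈ S, we have r_j(ā, p) = t(r) for every p such that p(x) = u_x(r) whenever r ∈ S_x.

In the second case, the vectors u_x with nonempty domain are the *premises* of the test.

The following lemma drives all our upper bounds. It says that a client can always begin with a test that makes progress, and that all remaining work concerns fewer rows.

**Lemma 1 (Splitting).** *Let S be a finite nonempty set of sequential rows. A vector u on S is definable if and only if it is constant with a value in D ∪ {⊥}, or there is a non-uniform test t on S such that:*

*(a) each premise is uniform, or is definable and has a domain smaller than S;*

*(b) u(r) = t(r) whenever t(r) is a failure;*

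*(c) for each a ∈ D, the restriction of u to t⁻¹(a) is definable.*

*The "if" direction holds without sequentiality. In the "only if" direction, S_x can be taken to be the set of rows that ask x during the test.*

### 3.4 Decidability and complexity of counterexamples

Theorem 1 says when a first-order solver suffices over unbounded data.

**Theorem 1 (Unbounded Data).** *Let D = ℕ, and consider the programs of §3.1.*

*(a) From an acyclic program of order at most three, one can compute a quantifier-free formula over the primitives that is satisfiable exactly when the program has a counterexample. Each solution yields a counterexample.*

*(b) With equality as the only primitive, existence of a counterexample is Σ⁰₁-complete for programs with a single unknown, of type (nat → nat) → nat.*

Over words, re-entrancy no longer causes undecidability. Theorem 2 gives its exact cost.

**Theorem 2 (Words).** *For the programs of §3.1 over words, existence of a counterexample is complete, under polynomial-time reductions, for the following classes.*

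| Programs | Flat | General |
|---|---|---|
| order ≤ 1 | NP | NP |
| order ≤ 2 | NP | NEXPTIME |
| thunk programs of order ≤ 3 | PSPACE | EXPSPACE |
| order ≤ 3 | PSPACE | 2-EXPSPACE |

*The lower bounds for thunk programs hold already for w = 1.*

The hierarchy theorems give two unconditional consequences for general programs over words. At order two there is no polynomial-time translation to SAT. At order three there is not even an exponential-time one.

## 4. Extensions

### 4.1 Equivalence and call-by-name

Lemma 1 treats ⊥ as an exact outcome. Our algorithms can therefore also decide whether some client gives two programs different outcomes.

This applies to *finitary PCF*: the call-by-name simply typed λ-calculus with a type bool, the two truth values, a divergent constant Ω and a conditional at bool. Here bool has order 0.

**Theorem 3 (Finitary PCF).**

*(a) Observational equivalence of closed β-normal terms whose type has order at most three is EXPSPACE-complete.*

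*(b) Consider finite systems of equations X Mᵢ₁ … Mᵢₖ = bᵢ. Here X has order at most two, the Mᵢⱼ are closed and β-normal, and the bᵢ are truth values. Deciding whether a closed term solves such a system is PSPACE-complete.*

### 4.2 Order four

Loader [7] proved that solvability of the systems in Theorem 3(b) is undecidable when X has order three; see also [12]. Translating call-by-name to call-by-value raises the order by one, which gives the last row of our classification.

**Corollary 4.** *Existence of a counterexample is undecidable for flat programs of order four, over words and over ℕ.*

## 5. Related work

**Higher-order symbolic execution.** Symbolic PCF is due to Tobin-Hochstadt and Van Horn [18]. The problem studied here, and the plan of combining client shapes with a first-order solver, come from Nguyễn and Van Horn [11]. You, Findler and Dimoulas [20] prove that their search eventually finds an existing bug. Koutavas, Lin and Tzevelekos [5] give a fully abstract semantics for pure call-by-value contexts and use it for bounded equivalence checking. Theorem 1(a) supplies a bound after which a search can stop. Theorem 1(b) shows that no computable bound exists for re-entrant programs.

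**Definability in PCF.** The closest results are those of Sieber [15] and Loader [7]. Sieber characterizes second-order definability by logical relations, which makes third-order equivalence in finitary PCF decidable. Stoughton [17] mechanized this approach. Ong and Tzevelekos [12] study contextual reachability for finitary PCF and derive its undecidability at high orders from Loader's theorem.

To our knowledge, the complexities in Theorems 2 and 3 above NP were not known. Theorem 1(b) shows that Sieber's decidability does not survive unbounded data, even without arithmetic or recursion. The invariant in Lemma 3 below is in the spirit of his relations.

**Model checking and state.** Higher-order model checking [4] handles recursive programs over finite data, with first-order inputs. Lin and Tzevelekos [6] give a symbolic game semantics for stateful clients. Murawski and Walukiewicz [10] show that third-order equivalence in Idealized Algol with iteration is EXPTIME-complete. Our lower bounds use the fact that a pure client must behave alike on callbacks it has not yet told apart.

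**Logic.** Brown and Smolka [1] decide several fragments of higher-order logic, where all functions are total. Our reductions rely on Trakhtenbrot's theorem [19] and on alternation [2]. The simulation of alternation by hypothetical derivations follows the idea of Statman's proof that intuitionistic propositional logic is PSPACE-complete [16]. The use of functionals as quantifiers is familiar from exhaustive search [3]. Here the program extracts a sound quantifier from a functional it does not control.

## 6. Conclusion

For loop-free normal programs with uncurried interfaces, we have classified the search for pure counterexamples by order and by nesting. A first-order solver suffices through order three when nesting is acyclic. One re-entrant second-order input already defeats every decidable theory of unbounded data with equality. Over words, the last decidable order is complete for doubly exponential space. We have not implemented the procedures, and the formula of Theorem 1(a) can be very large.

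## Appendix: Proofs

In inductions on expressions, we substitute numerals for base variables as they become bound. This does not increase the size of an expression.

### A.1 Proof of Lemma 1

*If.* The constant case is immediate. Given t, we first compute it. If t is a base component, we read that parameter. Otherwise we call the j-th parameter on ā and on abstractions that dispatch on their input. At a point x with S_x nonempty, they run the body of a client for u_x. Elsewhere they yield ⊥.

By the definition of a test, the outcome on each r ∈ S is t(r). Now dispatch on the result and run the clients given by (c). Condition (b) covers the rows on which the call fails.

*Only if.* Say that a non-uniform test *splits* u if (a) and (b) hold. Condition (c) is automatic when u is definable.

If some base component varies over S, it splits every vector. So assume that all base components are constant, and replace the corresponding parameters by numerals.

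Let E be a ⊤-free expression over the remaining parameters, and let u be its vector on S. We show by induction on E that u is uniform, constantly ⊥, or split.

- The cases t and ⊥ are immediate. A conditional takes the same branch on all rows.
- Let E be `let x = E₁ in E₂`. If E₁ is uniform with value a, apply the hypothesis to E₂[a/x]. If E₁ is constantly ⊥, so is E. A test that splits E₁ also splits E, because failures propagate.
- Let E be a call. For each point x, let E_x be the body of the corresponding abstraction with its input substituted. Let S_x be the set of rows that ask x during the call, and let u_x be the vector of E_x on S_x. Then u is a test with these definable premises.

  Suppose first that every premise with domain S is uniform. Then u is uniform or splits itself.

  Otherwise, take a non-uniform premise u_x with S_x = S. Every row asks x, so u(r) = u_x(r) whenever u_x(r) is a failure. By the hypothesis for E_x, either u_x is constantly ⊥ or some test splits it. In the first case u is constantly ⊥. In the second, the same test splits u. ∎

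We record three consequences for N rows.

1. The recursion in Lemma 1 has depth at most N, because each set t⁻¹(a) is smaller than S.
2. If the rows have trees of depth at most c, each test has at most Nc premises and at most N result values. Every definable vector then has a table client whose size is bounded computably in N, c and the type.
3. At order at most two there are no premises. By induction on N, fewer than 2N tests suffice.

### A.2 Proof of Theorem 1(a)

Number the unknown functions F₁, …, F_m so that callbacks passed to F_k mention only F_j with j < k. A *configuration* is a subexpression of the program, together with semantic values for its free variables other than the F_j.

**Claim.** *There is a bound s(k, n), computable from k, n and the program, with the following property. Take any clients for F₁, …, F_k and any n configurations that mention only these unknown functions. Then some table clients of size at most s(k, n) give these configurations the same outcomes.*

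We use induction on k. The case k = 0 is trivial.

Evaluate the configurations with the given clients. Call a call *direct* if it occurs in a configuration's own expression, outside its callbacks. The number of direct calls is at most n times the size of the program. Let I be the rows of the direct calls to F_k, let N = |I|, and let u be the vector of their outcomes. If I is empty, the first step below is vacuous.

*Step 1: a short list of calls generates u.* Let 𝒟 be the least set of vectors on I with the following properties. It contains the base components and the constants in D ∪ {⊥}. It is closed under *dispatch*: from v and a family (v_a), form the vector that sends r to v(r) if this is a failure, and to v_{v(r)}(r) otherwise.

A *call over 𝒟* consists of j, ā and a vector u_x ∈ 𝒟 for every point x. Its outcome is the vector

$$r\mapsto r_j(\bar a,p_r),\qquad\text{where } p_r(x)=u_x(r).$$

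While some call over 𝒟 has its outcome outside 𝒟, append that call to a list. Add its outcome to 𝒟 and close under dispatch again.

Dispatch can rename values. Membership in 𝒟 therefore depends only on a vector's failures and on the partition it induces. There are at most (N + 2)^N such patterns, which bounds the length of the list. At the end, 𝒟 is closed under dispatch and calls. By induction on expressions, it contains every definable vector, including u.

*Step 2: replace the earlier unknowns.* Form a new collection of configurations. It contains each direct call to an F_j with j < k, with its environment. For each listed call and each r ∈ I, it also contains the body of the callback r_j, with its environment extended by ā and p_r.

These configurations mention only F₁, …, F_{k−1}, and their number is computably bounded. The induction hypothesis gives small table clients that preserve their outcomes.

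*Step 3: replace F_k.* With the new clients, the callbacks denote new rows, still indexed by I. These rows are sequential, and their depth has a computable bound.

By Step 2, each listed call has the same outcome on the new rows as on the old ones. It asks only finitely many points. By induction along the list, every vector of 𝒟 is thus definable on the new rows. In particular u is, and Consequence 2 gives a small table client for F_k.

All direct calls now have their original outcomes, and hence so do the configurations. This proves the claim.

Apply the claim to the whole program. If there is a counterexample, there is one made of table clients of size at most s(m, 1). List the finitely many choices of such clients, with variables in place of their numerals and of the base unknowns.

For each choice, symbolic execution terminates. It yields a quantifier-free condition for the outcome ⊤. The disjunction of these conditions is the required formula, and a solution fills in the numerals of a counterexample. ∎

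### A.3 Upper bounds in Theorem 2

Let n be the size of the instance.

**Flat programs.** Guess the base unknowns and the outcomes of the calls along a path that ends in ⊤. This gives at most n rows for each unknown function. Each callback runs in polynomial time and asks at most n points.

It remains to check that each vector of outcomes is definable. At order at most two, guess the fewer than 2n tests of Consequence 3. This is an NP algorithm. Programs of order at most one are always flat.

At order three, run the recursion of Lemma 1 nondeterministically. A test has polynomially many premises. To verify it, run each callback on the premises, rejecting if a row r asks a point x with r ∉ S_x. The recursion has depth at most n, so it uses polynomial space. Savitch's theorem [14] gives PSPACE.

**General programs.** A *site* is an occurrence of a call to an unknown, together with semantic values for the local variables in scope. Let N ≥ n bound the number of sites, the number of points, and the number of argument tuples (ā, p) of any callback. We can take

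- N = 2^{poly(n)} at order two and for thunk programs;
- N = 2^{2^{poly(n)}} at order three.

Guess the base unknowns and an outcome for every site. Compute the row of each site as an explicit table: evaluate its callbacks, looking up calls to unknowns in the guess. Evaluate the program in the same way and require the outcome ⊤.

Finally, use Lemma 1 to check that the guessed vector of each unknown is definable on the computed rows. A test is verified by trying every p. This takes nondeterministic space polynomial in N. At order two it takes nondeterministic time polynomial in N.

If a counterexample exists, its true outcomes pass the checks, because its rows are sequential.

Conversely, suppose the checks succeed. The "if" direction of Lemma 1 supplies clients, whether or not the computed rows were known to be sequential. By induction on subexpressions, the computed rows and guessed outcomes are the true ones for these clients. So the clients form a counterexample.

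This gives the NEXPTIME, EXPSPACE and 2-EXPSPACE bounds. ∎

The general algorithm computes exact outcomes, including ⊥. Applied to the sites of two programs, it decides within the same bounds whether some clients give them different outcomes.

### A.4 Quantifiers from purity

Let Z be a set whose members can be passed to a callback. We need two cases.

- Z = D, and a member is passed as a base value.
- Z = {0,1}^L, and a *string* is passed lazily, either as L thunks or as one function on L inputs. A nonzero answer represents the bit 1.

For φ : Z → O, let f_φ be the callback that reads its argument completely and then behaves as φ. It fails if the reading fails. Write f₀ for the case where φ is constantly 0.

**Lemma 2.** *Suppose a client G returns on f₀. There is a finite set Y ⊆ Z such that, whenever G returns on some f_φ, one of the following holds:*

*(i) φ returns a nonzero value at some member of Y;*

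*(ii) φ returns 0 throughout Y, and G(f_φ) = G(f₀).*

*Proof.* We prove this by induction for every expression E over the single parameter f that returns on f₀.

For a first-order term, take Y = ∅. For a conditional, use the set of the branch taken.

For `let x = E₁ in E₂`, let a be the value of E₁ on f₀. Take the union of the sets for E₁ and E₂[a/x]. If (i) holds for E₁, we are done. Otherwise E₁ returns a on f_φ as well, and the hypothesis applies to E₂[a/x].

For a call, let z be the member of Z passed in the run on f₀. Take {z} together with the sets for the expressions that compute the bits of z, if any. On f_φ all these expressions return, because the argument is read completely. If (i) holds for one of them, we are done. Otherwise the same z is passed, and φ(z) returns. Then (i) or (ii) holds according to its value. ∎

For an unknown G, define the following abbreviations. Each abstraction first reads its argument completely.

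```
all x. E   :=  G(λx. E; 0)
some x. E  :=  if G(λx. E) = G(λx. 0)
               then (all x. assume E = 0); 0
               else 1
```

Suppose that E depends on x only through the member of Z that it represents, and that G returns on f₀. By Lemma 2, the abbreviations are sound for Y:

- If `all x. E` returns, then E returns at every member of Y.
- If `some x. E` returns 1, then E returns a nonzero value at some member of Y.
- If `some x. E` returns 0, then E returns 0 throughout Y.

Conversely, consider the *scanning client* for a finite set Y. It calls its argument on all of Y and reports whether it saw a nonzero result. With this client, both forms return the intended answer whenever E returns throughout Y.

When Z is finite, identify it with the residues modulo |Z|. The *prologue* is

```
assume (some y. y = 0);
all x. assume (some y. y = x + 1)
```

If the prologue returns, then Y contains 0 and is closed under successor. Hence Y = Z. The scanning client for Z passes the prologue.

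**Proof of Theorem 1(b).** The problem is in Σ⁰₁, since we can enumerate clients. By Trakhtenbrot's theorem [19], it is Σ⁰₁-complete to decide whether a sentence θ with one binary relation R has a finite model.

Use one unknown G of type (nat → nat) → nat. Translate connectives to Boolean operations and ∃ to `some`. Translate R(x, y) to

```
G(λz. if z = 0 then 2 else if z = 1 then x else y) ≠ 0.
```

The program assumes `some x. 1`, assumes the translation of θ, and ends in ⊤.

Suppose G is a counterexample. Its set Y is finite and nonempty. On Y, let R(x, y) hold when its translation returns 1. By induction on formulas, using the soundness of `some`, every translated formula that returns on arguments from Y gives its truth value in this structure. Hence θ has a finite model.

Conversely, take a model on {0, …, m − 1}. Let G(f) first compute f(0). If the result is 2, it looks up R(f(1), f(2)). Otherwise it scans {0, …, m − 1}. The callbacks of quantifiers return only 0 or 1, so the two cases do not interfere. By induction, every translated formula returns its truth value, and the program reaches ⊤. ∎

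**Lower bounds at orders one and two.** NP-hardness is circuit satisfiability.

For NEXPTIME-hardness, use 3-colourability of a graph on w-bit words whose edge relation is given by a circuit C. This problem is NEXPTIME-complete [13]. With a further unknown g : nat → nat, run the prologue for Z = D and then

```
(all x. all y. assume g(x) < 3 and (C(x,y) implies g(x) ≠ g(y))); ⊤.
```

This program has a counterexample exactly when the graph is 3-colourable. ∎

### A.5 Counterexamples as derivations

A *rule* over a finite set of atoms has the form

$$g\Leftarrow (h_1\triangleright g_1),\dots,(h_k\triangleright g_k),$$

where each hypothesis h_l may be absent. If it is absent, read {h_l} as empty.

Given a set of rules, Γ ⊢ g is the least relation with two properties. It holds when g ∈ Γ. It also holds when some rule for g has Γ ∪ {h_l} ⊢ g_l for every l. This relation is monotone in Γ.

Name the rules by triples of strings. Let o be a new symbol. For each atom r, and for r = o, define a callback f_r. It receives a lazily presented name and a function κ, or one thunk in place of each κ(l).

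```
read the name completely; fail with ⊥ if it names no rule;
let the rule be g ⇐ (h₁ ▷ g₁), …, (h_k ▷ g_k);
for each l with r ≠ h_l:
    let y = κ(l) in
    assume (r = g_l implies y = 1) and (r = o implies y = 0);
return (r = g)
```

**Lemma 3.** *For an atom g, the following are equivalent:*

*(i) ∅ ⊢ g;*

*(ii) some client returns 1 on f_g and 0 on every other f_r;*

*(iii) some client returns on every f_r and gives f_g and f_o different results.*

*Proof.* (i) ⇒ (ii). We show by induction on a derivation of Γ ⊢ g that some expression over f returns the truth value of r = g on every f_r with r ∉ Γ.

If g ∈ Γ, take the expression 0. Otherwise, call f with the name of the last rule, and let κ(l) be the expression for the l-th premise. A row r ∉ Γ asks κ(l) only if r ∉ Γ ∪ {h_l}. It then receives the truth value of r = g_l and passes its check.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Put U(Γ) = {o} ∪ {a : Γ ⊬ a}. We show, for all Γ at once, that an expression over f that returns throughout U(Γ) is constant there. The case Γ = ∅ then gives (i).

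The proof is by induction on the expression. Only a call needs an argument. Every bit of the name returns throughout U(Γ), so it is constant there by the hypothesis. All these rows therefore see the same rule. If its conclusion is outside U(Γ), they all return 0.

Suppose instead that its conclusion is in U(Γ). Then Γ ∪ {h_l} ⊬ g_l for some l. The set U′ = U(Γ ∪ {h_l}) lies in U(Γ) ∖ {h_l} and contains both o and g_l.

Every row of U′ returns from the call, so it asks κ(l) and receives a value. By the hypothesis, that value is constant on U′. But f_o requires 0 and f_{g_l} requires 1, a contradiction. ∎

### A.6 Lower bounds at order three

Alternating polynomial, exponential and doubly exponential time equal PSPACE, EXPSPACE and 2-EXPSPACE, respectively [2]. Fix an alternating machine and an input of length n. Choose T = 2^L sufficiently larger than its running time.

We use the usual tableau presentation, on a cyclic tape of length T. The initial row c₀ holds the start configuration, padded with blanks. For a fixed finite alphabet and a fixed function δ,

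$$c_{t+1}(j)=\delta\bigl(c_t(j-1),c_t(j),c_t(j+1),d_t\bigr).$$

The bits d₀, …, d_{T−2} are chosen alternately, existentially at even t and universally at odd t. The input is accepted exactly when the existential player can ensure c_{T−1}(0) = acc.

Take the following rules, where t < T − 1:

$$
\begin{array}{ll}
\mathrm{Cell}_a(0,j)\Leftarrow & \text{if } c_0(j)=a,\\
\mathrm{Cell}_{\delta(a,b,c,d)}(t{+}1,j)\Leftarrow \mathrm{Cell}_a(t,j{-}1),\ \mathrm{Cell}_b(t,j),\ \mathrm{Cell}_c(t,j{+}1),\ \mathrm{Move}_d(t), &\\
\mathrm{Win}(t)\Leftarrow \mathrm{Move}_d(t)\triangleright\mathrm{Win}(t{+}1) & \text{if } t \text{ is even},\\
\mathrm{Win}(t)\Leftarrow \mathrm{Move}_0(t)\triangleright\mathrm{Win}(t{+}1),\ \mathrm{Move}_1(t)\triangleright\mathrm{Win}(t{+}1) & \text{if } t \text{ is odd},\\
\mathrm{Win}(T{-}1)\Leftarrow \mathrm{Cell}_{\mathrm{acc}}(T{-}1,0). &
\end{array}
$$

Let Γ_t = {Move_{d_s}(s) : s < t}. The cell atoms derivable from Γ_{T−1} are exactly those true in the tableau. By downward induction on t, we have Γ_t ⊢ Win(t) exactly when the existential player wins after d₀, …, d_{t−1}. So the input is accepted exactly when ∅ ⊢ Win(0).

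Name a rule by three L-bit strings: its schema, t and j. There are constantly many schemas and constantly many families of atoms. The callback f_r can be written with polynomially many uses of the following *string operations*, applied to the name and to the indices of r:

- reading a string completely;
- testing equality, successor modulo T, or parity;
- comparing with T − 1 or with a number that is O(n).

**PSPACE.** Take L = O(log n) and present strings by thunks. There are polynomially many atoms, so every f_r can be written out. The program assumes that an unknown H returns 1 on f_{Win(0)} and 0 on the other rows, and then ends in ⊤. It is a flat thunk program with w = 1, and Lemma 3 applies.

**EXPSPACE.** Take L polynomial in n, again with thunks and w = 1. The string operations are Boolean formulas of polynomial size. Use an unknown G to quantify over strings, as in §A.4:

```
prologue for G;
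for each family A of atoms:  all t. all j. H(f_{A(t,j)});
all t. if t = 0 then assume H(f_{Win(t)}) ≠ H(f_o) else 0;
⊤
```

The second line stands for constantly many statements, and families with one index ignore j. The strings t and j are used only through the string operations, so Lemma 2 applies.

In a counterexample, the prologue forces Y to contain all strings. Hence H returns on every row and separates f_{Win(0)} from f_o. By Lemma 3, the input is accepted.

Conversely, if the input is accepted, take the scanning client for G and the client of Lemma 3(ii) for H.

**2-EXPSPACE.** Take w polynomial in n and L = 2^w. Present a string by one function on words, and use the same program. Only the string operations need a new implementation.

Add an unknown F of type (nat → nat) → nat, and begin with its prologue for Z = D. We now have quantifiers over bit positions. Write t[x] for the test t(x) ≠ 0. A string is read completely by `all x. t(x)`, and every operation begins by reading its arguments in this way. Equality and successor are

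```
t = t′      :=  not some x. t[x] ≠ t′[x]
t′ = t + 1  :=  not some x. t′[x] ≠ (t[x] xor not some y. (y < x and not t[y]))
```

Parity reads bit 0. Comparison with a constant is like equality, with a small circuit giving the bits of the constant. All these expressions have polynomial size.

Call an operation *ideal* if it returns the correct answer whenever its arguments can be read completely, and fails otherwise. With the scanning client for F, our operations are ideal. So an accepted input gives a counterexample, as before.

Now take any counterexample. Its F passes the prologue, so each operation either gives the ideal answer or yields ⊥. No callback contains ⊤, and failures cannot be caught. Outcomes are therefore monotone in the order that has ⊥ as its least element. Replacing each operation by the ideal one thus preserves the outcome ⊤. The argument for EXPSPACE now shows that the input is accepted.

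This completes the proof of Theorem 2. ∎

### A.7 Proofs of Theorem 3 and Corollary 4

Take D = {0, 1}. Translate the type T₁ → ⋯ → T_k → bool to (T₁°, …, T_k°) → nat. This sends bool to the type of thunks and raises every order by one.

An η-long β-normal term translates directly to our grammar, with Ω becoming ⊥. This preserves evaluation and takes polynomial time. Conversely, a normal client at a translated type gives a PCF term with the same behaviour: expand each `let` into a conditional on the bound value, and evaluate the primitives.

**Theorem 3(a).** By the context lemma [8], two closed terms are equivalent exactly when they agree on all tuples of closed arguments. For terms of order at most three, the translated bodies are thunk programs of order at most three. The final remark of §A.3 gives membership in EXPSPACE.

For hardness, read the EXPSPACE program of §A.6 as a PCF term abstracted over G and H, with true in place of ⊤. Write sequencing E; E′ as

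```
if (if E then true else true) then E′ else Ω,
```

and write the Boolean operations with conditionals, substituting expressions for the values they bind. The only duplication occurs in comparisons and in the abbreviation `some`, both of which are nested to constant depth. The result is a β-normal term of polynomial size. It is equivalent to the everywhere divergent term exactly when the machine rejects.

**Theorem 3(b).** A system of equations translates to a flat program that assumes each equation and ends in ⊤. This gives membership in PSPACE. The PSPACE construction of §A.6 is itself such a system.

**Corollary 4.** The same translation sends Loader's systems to flat programs of order four over {0, 1}. For a larger D, let the program test every value it receives against zero and supply only 0 or 1. A client then receives only Boolean values, and only the truth values of its answers matter. So it can be converted to a client over {0, 1}, and conversely. ∎
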